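# A Short Proof of the Approximation Bounds for Sparse Best Rank-1 Approximation to Higher-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao and Yang proposed four approximation algorithms for sparse tensor best rank-1 approximation and established a lower bound for each. We give a short proof of all four bounds, for tensors of every order. It rests on the fact that truncating a vector solves a linear maximization problem in which every coordinate vector is feasible. In particular, the fourth algorithm never decreases the root mean square of the entries as it contracts the tensor to a vector. This monotonicity replaces the original analysis and removes $d-1$ sparsity factors from the bound for tensors of order $d$. Separate examples show that three of the resulting ratios are attained and that the remaining one is asymptotically tight.

## 1 Introduction

Sparse rank-1 approximation extracts from a multiway array a dominant component that involves few coordinates in each mode. It is a basic step in sparse tensor decomposition [9]. The problem is NP-hard even without sparsity [3], so one looks for inexpensive algorithms with guaranteed solution quality.

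For dense tensors, such algorithms were given by He, Li and Zhang [2] and by Zhang, Qi and Ye [11]. For matrices, truncation algorithms were analyzed by Chan, Papailiopoulos and Rubinstein [1] and by Li and Xie [4]. For sparse tensors, Mao and Yang [7] introduced Algorithms A–D below. Their main result consists of one bound for each algorithm [7, Theorems 3.2, 3.4, 3.6 and 3.7].

The proofs in [7] are elementary. They use an iterated Cauchy–Schwarz estimate, two matrix lemmas, a comparison of the spectral and Frobenius norms, and separate propositions on well-definedness. For Algorithm D, they bound the Euclidean norm of a vector and then estimate how much of that norm survives truncation. The later work [8] on the $\ell_1$-regularized model follows the same route, and the same norm estimate appears in [10, Lemma 4.3].

Our observation is that this passage through the norm is unnecessary. The quantity to be preserved is a *single entry* of the vector being truncated, and truncation keeps the largest entry. Algorithm D is therefore governed by the same comparison with a coordinate vector that [7] uses for the last step of Algorithm A. One displayed inequality then replaces both matrix lemmas in the analysis of Algorithms C and D, shows that these algorithms are well defined, and improves the bound for D. For Algorithms A and B, we keep the comparison used in [7] and replace the iterated estimate by one $\ell_1$ bound. No result from the literature is assumed.

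Sect. 2 fixes the model. Sect. 3 contains the algorithms, the proofs and a discussion of tightness. Sect. 4 concludes.

## 2 The Sparse Rank-1 Approximation Model

Let $d\ge3$, let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ be nonzero, and fix integers $1\le r_j\le n_j$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\lambda_{\max}$ for the largest singular value. The outer product is $\circ$, and $\mathbf e_i$ is the $i$-th coordinate vector of the appropriate size. Put
$$
S_j=\{\mathbf x\in\mathbb R^{n_j}:\|\mathbf x\|=1,\ \|\mathbf x\|_0\le r_j\},\qquad \theta_j=\sqrt{r_j/n_j}\le1 .
$$
With $\mathcal A(\mathbf x_1,\dots,\mathbf x_d)=\langle\mathcal A,\mathbf x_1\circ\cdots\circ\mathbf x_d\rangle$, the problem is
$$
v^{\rm opt}=\max\{\mathcal A(\mathbf x_1,\dots,\mathbf x_d):\ \mathbf x_j\in S_j,\ 1\le j\le d\}.
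$$
We fix a maximizer $(\mathbf x_1^*,\dots,\mathbf x_d^*)$. The output of the algorithm under discussion is $(\mathbf x_1,\dots,\mathbf x_d)$, and its value is $v=\mathcal A(\mathbf x_1,\dots,\mathbf x_d)$.

For $I=(i_1,\dots,i_k)$, let $\mathcal A[I]$ be the tensor obtained by fixing the first $k$ indices of $\mathcal A$ to $I$. It is a vector (a fiber) when $k=d-1$ and a matrix when $k=d-2$.

## 3 The Algorithms and Their Approximation Bounds

Let $\mathbf a^{\downarrow r}$ be obtained from $\mathbf a$ by keeping its $r$ entries of largest magnitude and setting the others to zero, with ties favoring smaller indices. For nonzero $\mathbf a\in\mathbb R^{n_j}$, put
$$
T_j(\mathbf a)=\mathbf a^{\downarrow r_j}/\|\mathbf a^{\downarrow r_j}\|\in S_j .
$$
The following facts are standard; see [6, 7].

**Proposition 3.1.** *If $\mathbf x=T_j(\mathbf a)$, then*
$$
\langle\mathbf x,\mathbf a\rangle\ge|\langle\mathbf y,\mathbf a\rangle|\quad\text{for all }\mathbf y\in S_j,\text{ in particular for }\mathbf y=\mathbf e_i, \tag{3.1}
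$$
$$
\langle\mathbf x,\mathbf a\rangle\ge\theta_j\|\mathbf a\|. \tag{3.2}
$$

*Proof.* We have $\langle\mathbf x,\mathbf a\rangle=\|\mathbf a^{\downarrow r_j}\|$, whose square is the sum of the $r_j$ largest of the numbers $a_i^2$. This sum is at least $\langle\mathbf y,\mathbf a\rangle^2$, by Cauchy–Schwarz on the support of $\mathbf y$. It is also at least the fraction $r_j/n_j$ of $\sum_i a_i^2$. ∎

We also need an upper bound on $v^{\rm opt}$. For $1\le k<d$, the tensor $(c_I)=\mathbf x_1^*\circ\cdots\circ\mathbf x_k^*$ has unit norm and at most $r_1\cdots r_k$ nonzero entries. Hence $\sum_I|c_I|\le\sqrt{r_1\cdots r_k}$, and
$$
v^{\rm opt}=\sum_I c_I\,\mathcal A[I](\mathbf x_{k+1}^*,\dots,\mathbf x_d^*)\le\sqrt{r_1\cdots r_k}\,\max_I\big|\mathcal A[I](\mathbf x_{k+1}^*,\dots,\mathbf x_d^*)\big|. \tag{3.3}
$$

In the algorithms below, any maximizer may be chosen when there are several.

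### 3.1 The first and second algorithms

> **Algorithms A and B** [7]
>
> 1. **(A)** Choose $I=(i_1,\dots,i_{d-1})$ maximizing $\|\mathcal A[I]^{\downarrow r_d}\|$, and set $\mathbf x_d=T_d(\mathcal A[I])$.
>
>    **(B)** Choose $I=(i_1,\dots,i_{d-2})$ maximizing $\lambda_{\max}(\mathcal A[I])$. Let $(\mathbf y,\mathbf z)$ be a leading pair of unit left and right singular vectors of $M=\mathcal A[I]$, and set $\mathbf x_d=T_d(\mathbf z)$.
>
> 2. For $j=d-1,\dots,1$, set $\mathbf x_j=T_j(\mathbf a_j)$, where
> $$\mathbf a_j=\mathcal A(\mathbf e_{i_1},\dots,\mathbf e_{i_{j-1}},\,\cdot\,,\mathbf x_{j+1},\dots,\mathbf x_d)\in\mathbb R^{n_j}.$$

**Theorem 3.1** ([7, Theorems 3.2 and 3.4]). *Both algorithms are well defined, and*
$$
\text{(A)}\quad v\ge\frac{v^{\rm opt}}{\sqrt{r_1\cdots r_{d-1}}},\qquad\qquad
\text{(B)}\quad v\ge\frac{\theta_{d-1}\theta_d\,v^{\rm opt}}{\sqrt{r_1\cdots r_{d-2}}}.
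$$

*Proof.* Put $v_j=\mathcal A(\mathbf e_{i_1},\dots,\mathbf e_{i_{j-1}},\mathbf x_j,\dots,\mathbf x_d)$, so that $v_1=v$. If $v_{j+1}>0$, then $\mathbf a_j\ne0$, since its $i_j$-th entry is $v_{j+1}$. By (3.1),
$$
v_j=\langle\mathbf x_j,\mathbf a_j\rangle\ge\langle\mathbf e_{i_j},\mathbf a_j\rangle=v_{j+1}.
$$
As $v^{\rm opt}>0$, it suffices to prove the stated bound for some $v_j$.

For A, we have $v_d=\max_I\|\mathcal A[I]^{\downarrow r_d}\|\ge\max_I|\langle\mathcal A[I],\mathbf x_d^*\rangle|$ by (3.1). Now apply (3.3) with $k=d-1$.

For B, two applications of (3.2) give
$$
\|M\mathbf x_d\|\ge\mathbf y^\top M\mathbf x_d=\lambda_{\max}(M)\langle\mathbf z,\mathbf x_d\rangle\ge\theta_d\lambda_{\max}(M)>0
$$
and, since $\mathbf a_{d-1}=M\mathbf x_d$, also $v_{d-1}\ge\theta_{d-1}\theta_d\lambda_{\max}(M)$. Now apply (3.3) with $k=d-2$, where the maximum is at most $\lambda_{\max}(M)$. ∎

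### 3.2 The third and fourth algorithms

These algorithms contract the modes in increasing order. Let $A_j$ be the unfolding of $\mathcal A(\mathbf x_1,\dots,\mathbf x_{j-1},\cdot,\dots,\cdot)$ into a matrix with $n_j$ rows and $n_{j+1}\cdots n_d$ columns. Thus $A_1$ unfolds $\mathcal A$, the matrix $A_{j+1}$ is a reshaping of $A_j^\top\mathbf x_j$, and $A_d$ is a vector.

> **Algorithms C and D** [7]
>
> 1. For $j=1,\dots,d-1$, set $\mathbf x_j=T_j(A_j\mathbf w_j)$, where $\mathbf w_j$ is
>
>    **(C)** a leading unit right singular vector of $A_j$;
>
>    **(D)** a row of $A_j$ of largest norm, normalized and written as a column.
>
> 2. Set $\mathbf x_d=T_d(A_d)$.

In [7], Algorithm C truncates the corresponding left singular vector. This gives the same $\mathbf x_j$, because $A_j\mathbf w_j$ is a positive multiple of that vector.

For an array $X$ with $N$ entries, let $\mu(X)=\|X\|_F/\sqrt N$ be the root mean square of its entries. When $d=3$, the analysis of Algorithm D is the chain
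$$
v/\sqrt{r_3}\ \ge\ \mu(A_3)\ \ge\ \mu(A_2)\ \ge\ \mu(A_1)=\mu(\mathcal A).
$$
The general case is no harder.

**Theorem 3.2.** *Both algorithms are well defined, and*
$$
\text{(C)}\quad v\ge\frac{\theta_1\cdots\theta_d\,\lambda_{\max}(A_1)}{\sqrt{n_2\cdots n_{d-1}}}\ge\frac{\theta_1\cdots\theta_d\,v^{\rm opt}}{\sqrt{n_2\cdots n_{d-1}}},
$$
$$
\text{(D)}\quad v\ge\frac{\theta_d\,\|\mathcal A\|_F}{\sqrt{n_1n_2\cdots n_{d-1}}}\qquad\text{and}\qquad v\ge\frac{\theta_d\,v^{\rm opt}}{\sqrt{r_1n_2\cdots n_{d-1}}}.
$$

Part (C) is [7, Theorem 3.6]. The bound of [7, Theorem 3.7] is the first inequality of (D) with $\theta_d$ weakened to $\theta_1\cdots\theta_d$, followed by the Cauchy–Schwarz estimate $\|\mathcal A\|_F\ge v^{\rm opt}$.

*Proof.* Suppose $j<d$ and $A_j\ne0$. Let $\mathbf b_j=A_j^\top\mathbf e_k$ be a longest row of $A_j$; for D, take the row chosen by the algorithm. Since $\|\mathbf w_j\|=1$,
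$$
\|A_{j+1}\|_F=\|A_j^\top\mathbf x_j\|\ge\langle\mathbf x_j,A_j\mathbf w_j\rangle\ge
\begin{cases}
\theta_j\lambda_{\max}(A_j)\ge\theta_j\|\mathbf b_j\| &\text{for C, by (3.2)},\\[2pt]
\langle\mathbf e_k,A_j\mathbf w_j\rangle=\|\mathbf b_j\| &\text{for D, by (3.1)}.
\end{cases} \tag{3.4}
$$
In particular $A_{j+1}\neq0$, so every step is defined.

The matrix $A_{j+1}$ has as many entries as $\mathbf b_j$, and $\mu(\mathbf b_j)\ge\mu(A_j)$ because $\mathbf b_j$ is a longest row. Therefore
$$
\mu(A_{j+1})\ge\theta_j\,\mu(A_j)\ \text{ for C},\qquad \mu(A_{j+1})\ge\mu(A_j)\ \text{ for D}.
$$
By (3.2), $v=\langle\mathbf x_d,A_d\rangle\ge\sqrt{r_d}\,\mu(A_d)$. Going back from $A_d$ to $A_2$ and then using (3.4) with $j=1$, we obtain
$$
v\ge\frac{\theta_1\cdots\theta_d\,\lambda_{\max}(A_1)}{\sqrt{n_2\cdots n_{d-1}}}\ \text{ for C},\qquad
v\ge\frac{\theta_d\,\|\mathbf b_1\|}{\sqrt{n_2\cdots n_{d-1}}}\ \text{ for D}.
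$$
Finally, $\mathbf x_2^*\circ\cdots\circ\mathbf x_d^*$ has unit norm. Hence $\lambda_{\max}(A_1)\ge v^{\rm opt}$, and (3.3) with $k=1$ gives $\|\mathbf b_1\|\ge v^{\rm opt}/\sqrt{r_1}$. Also $\|\mathbf b_1\|\ge\|\mathcal A\|_F/\sqrt{n_1}$. ∎

**Remark 3.1.** The first inequality in (3.4) also opens the proof of [7, Lemma 3.2]. That proof continues with (3.2) and then estimates $\|A_j\mathbf w_j\|$. Using (3.1) removes both steps, together with the loss of $\theta_j$. Averaging over rows is classical and underlies the well-known lower bound $(n_1\cdots n_{d-1})^{-1/2}$ on the dense best rank-1 approximation ratio; see [5].

This completes the proof of all the bounds of [7].

### 3.3 Comparison and tightness

In this subsection, all $n_j=n$ and all $r_j=r$, and we write $\theta=\sqrt{r/n}$.

**Table 1.** Guaranteed values of $v/v^{\rm opt}$.

| Algorithm | Ratio in [7] | Ratio proved here |
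|---|---|---|
| A | $r^{-(d-1)/2}$ | the same |
| B | $\theta^2\,r^{-(d-2)/2}$ | the same |
| C | $\theta^d\,n^{-(d-2)/2}$ | the same |
| D | $\theta^d\,n^{-(d-1)/2}$ | $n^{-(d-1)/2}$ |

The new ratio for D does not depend on $r$, and it exceeds the ratio for C whenever $r<n^{1-1/d}$.

Mao and Yang gave tight examples for versions of A and B that omit some of the final updates, and left open whether the bounds for the full algorithms can be improved. The next proposition shows that essentially no further improvement is possible.

**Proposition 3.2.** *Let $2\le r<n$. For each of Algorithms A, B and D, there is a tensor and a run attaining the ratio in the last column of Table 1. For Algorithm C, there is a tensor and a run with $v/v^{\rm opt}\le\theta^d(n-1)^{-(d-2)/2}$.*

*Proof.* Write $\mathbf x^{\circ k}$ for the $k$-fold outer power of $\mathbf x$, and put
$$
\mathbf u=\frac1{\sqrt n}\sum_{i\le n}\mathbf e_i,\qquad \mathbf t=\frac1{\sqrt r}\sum_{i\le r}\mathbf e_i,\qquad \mathbf s=\sum_{i>n-r}\mathbf e_i,\qquad \mathbf p=\frac{\mathbf e_1-\mathbf e_2}{\sqrt2}.
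$$
Then $T_j(\mathbf u)=\mathbf t$ and $\langle\mathbf t,\mathbf u\rangle=\theta$. The vectors $\mathbf t$, $\mathbf s/\sqrt r$ and $\mathbf p$ are feasible. Moreover, $\mathbf s\perp\mathbf e_1$, $\mathbf t\perp\mathbf e_n$ and $\mathbf p\perp\mathbf u,\mathbf t$. By Theorems 3.1 and 3.2, we only need upper bounds on $v/v^{\rm opt}$.

*Algorithm A.* Take $\mathcal A=\mathbf e_1^{\circ d}+\mathbf s^{\circ(d-1)}\circ\mathbf e_n$. The choice $I=(1,\dots,1)$ is allowed and gives $\mathbf x_j=\mathbf e_1$ for all $j$, so $v=1$. Evaluating at the normalized factors of the second term gives $v^{\rm opt}\ge r^{(d-1)/2}$.

*Algorithm B.* Take $\mathcal A=\mathbf e_1^{\circ(d-2)}\circ\mathbf u\circ\mathbf u+\mathbf s^{\circ(d-2)}\circ\mathbf e_n\circ\mathbf e_n$. The choice $I=(1,\dots,1)$, $\mathbf z=\mathbf u$ gives the output $(\mathbf e_1,\dots,\mathbf e_1,\mathbf t,\mathbf t)$, so $v=\theta^2$. The second term gives $v^{\rm opt}\ge r^{(d-2)/2}$.

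*Algorithm C.* Let $\mathbf p_1,\dots,\mathbf p_{n-2}$ be an orthonormal basis of $\{\mathbf u,\mathbf t\}^\perp$. Define
$$
\mathcal G_1=\mathbf u,\qquad \mathcal G_{k+1}=\mathbf u\circ\mathcal G_k+\sum_{i=1}^{n-2}\mathbf p_i\circ\mathcal Q_{k,i},
$$
where the $\mathcal Q_{k,i}$ are chosen so that $\mathcal G_k,\mathcal Q_{k,1},\dots,\mathcal Q_{k,n-2}$ are mutually orthogonal and of equal norm. Then $\|\mathcal G_k\|_F=(n-1)^{(k-1)/2}$. The vector $\mathbf u$ is a leading left singular vector of the unfolding of $\mathcal G_{k+1}$, and contracting its first mode with $\mathbf t$ gives $\theta\,\mathcal G_k$. In particular, $\mathcal G_{d-1}\perp\mathbf t^{\circ(d-2)}\circ\mathbf p$. Hence, for
$$
\mathcal A=\mathbf u\circ\mathcal G_{d-1}+(n-1)^{(d-2)/2}\,\mathbf p\circ\mathbf t^{\circ(d-2)}\circ\mathbf p,
$$
the vector $\mathbf u$ is a leading left singular vector of $A_1$ as well. The algorithm may therefore return $(\mathbf t,\dots,\mathbf t)$, with $v=\theta^d$. The second term gives $v^{\rm opt}\ge(n-1)^{(d-2)/2}$.

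*Algorithm D.* Let $\mathcal H_1=\sqrt n\,\mathbf u$. Choose $\mathcal H_{k+1}$ so that its slices $\mathcal H_{k+1}[1],\dots,\mathcal H_{k+1}[n]$ are mutually orthogonal and of equal norm, with $\mathcal H_{k+1}[1]=\mathcal H_k$. Then $\|\mathcal H_k\|_F=n^{k/2}$. Take
$$
\mathcal A=\mathbf e_1\circ\mathcal H_{d-1}+n^{(d-1)/2}\,\mathbf s\circ\mathbf e_1^{\circ(d-2)}\circ\mathbf p .
$$
The first row of $A_1$ is a longest row, and it is orthogonal to the others because $\mathbf p\perp\mathbf u$. The unfolding of each $\mathcal H_{k+1}$ has the same two properties. Always choosing the first row gives $(\mathbf e_1,\dots,\mathbf e_1,\mathbf t)$, so $v=\sqrt r$. The second term gives $v^{\rm opt}\ge\sqrt r\,n^{(d-1)/2}$. ∎

## 4 Conclusions

The four bounds of Mao and Yang follow from the two truncation inequalities (3.1) and (3.2), the estimate (3.3), and averaging over rows. A factor $\sqrt{r_j/n_j}$ is needed only when the norm of the vector being truncated is all that is known about it. When one large entry is known, truncation costs nothing. Applying this distinction to Algorithm D shortens its analysis and gives a sharp ratio. It would be interesting to know whether the $\ell_1$-regularized bounds of [8] admit a similar treatment.
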